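# Which Click Models Admit Truthful Learning in Multi-Slot Sponsored Search Auctions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine shows the ads of $k$ agents in $m\le k$ slots for $T$ rounds and learns from the clicks it observes. Das Sarma, Gujar and Narahari argued that a deterministic truthful mechanism has linear regret when $m\ge2$ and clicks are unconstrained. They then began a search for assumptions on clicks that avoid this.

We settle the question for randomized mechanisms that are truthful, in expectation over their own coins, on every admissible click realization. Values lie in $[0,1]$ and the realization is fixed in advance. A *click model* is a set $\Omega\subseteq\{0,1\}^k$ listing the sets of positions in which a user may be willing to click an ad. It contains the zero vector and some non-constant vector. Every such model is of one of three types.

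1. If the all-ones vector $\mathbf 1$ is not in the linear span of $\Omega$, there is a truthful mechanism with regret $O(T^{2/3}\log^2T)$ on *every* admissible realization. In every run, each agent pays between zero and her bid per click. This covers completely unconstrained clicks whenever $m<k$.
2. If $\mathbf 1$ is in the span but is not a nonnegative combination of non-constant vectors of $\Omega$, regret $O(T^{2/3})$ is achievable. However, every normalized truthful mechanism that never pays an agent has linear regret. This covers higher slot click precedence with $m=k$.
3. Otherwise every truthful mechanism has linear regret.

Constants depend on $k$ and $\Omega$. The lower bounds hold already for stationary clicks. We do not show that the exponent $2/3$ is optimal.

## 1 Introduction

In a pay-per-click auction, the search engine must elicit what a click is worth to each advertiser, and it must learn which placements attract clicks. A multi-armed bandit (MAB) mechanism does both. Its *regret* is the welfare it loses against the best fixed assignment of ads to slots. One would like truthful bidding to be optimal whatever the users do, since advertisers then need no beliefs about clicks.

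Several slots make this requirement severe. A higher bid must sometimes move an ad from slot 2 to slot 1. The next user may be one who would have clicked the ad only in slot 2, and then the higher bid has lost a click. Das Sarma, Gujar and Narahari [8] identified this obstacle. As a remedy they proposed *higher slot click precedence*, under which a user who would click an ad in some slot would also click it in any higher slot. They left the regret under that assumption open.

This paper determines exactly which assumptions of this kind permit truthful learning, and which permit it without paying the advertisers.

### 1.1 Related Work

For one slot, deterministic truthful mechanisms have regret of order $T^{2/3}$, by Babaioff, Sharma and Slivkins [6] for welfare and by Devanur and Kakade [9] for revenue. The paper [6] also gives a randomized mechanism with regret of order $T^{2/3}$ against adversarial clicks. It lists several slots as an open problem, and expects the answer to depend on how clicks in different slots are related.

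Babaioff, Kleinberg and Slivkins [5] obtain regret $\tilde O(\sqrt T)$ for one slot and stochastic clicks. They use the notion of truthfulness adopted here, and their mechanism pays occasional rebates. Hu and Simchi-Levi [11] recently reached order $\sqrt T$ for one slot and adversarial clicks, and name multi-slot auctions as a direction for future work. In these results an agent has one click bit per round, so the obstacle above does not arise.

For several slots and unconstrained clicks, [8] characterizes deterministic non-degenerate truthful mechanisms by strong pointwise monotonicity and weak separation. It then argues informally, for $k=3$ and $m=2$, that their regret is linear. Gatti, Lazaric, Rocco and Trovò [10] study stochastic separable and cascade models. They give $\tilde O(T^{2/3})$ bounds, and linear lower bounds for dominant strategy truthfulness when the slot parameters are unknown. Neither paper bounds regret on arbitrary slot-dependent click sequences.

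### 1.2 Our Contributions

Theorems 3.1–3.4 classify all click models, as summarized in Table 1. We call $\Omega$ *balanced* if $\mathbf 1$ is a nonnegative combination of its non-constant vectors.

| Type | Condition on $\Omega$ | Example | Regret, rebates allowed | Regret, no rebates |
|---|---|---|---|---|
| I | $\mathbf 1\notin\operatorname{span}\Omega$ | $m<k$, unconstrained | $O(T^{2/3})$ | $O(T^{2/3}\log^2T)$ |
| II | $\mathbf 1\in\operatorname{span}\Omega$, not balanced | $m=k$, click precedence | $O(T^{2/3})$ | at least $T/(2k)$ |
| III | balanced | $m=k$, unconstrained | at least $T/(2k)$ | at least $T/(2k)$ |

*Table 1: Results for randomized, normalized mechanisms that are truthful on every admissible realization.*

In the three-agent, two-slot setting of [8], randomization therefore removes the linear regret. It does so with no assumption on the users and with ordinary per-click prices. When every ad must be shown, click precedence permits learning, but only if the search engine sometimes pays advertisers.

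Our mechanisms allow a higher bid to lose clicks in individual rounds. In rare *tilt rounds*, a higher bid can only gain clicks. The main task is to design learning rules whose cumulative losses never exceed these gains.

Several tools are borrowed:

- Mixing in a strictly truthful component appears in [16].
- Projected gradient ascent is from [18]. Our comparison of two of its trajectories is the argument known in control theory as incremental passivity.
- Randomizing the size of an estimate is used for monotonicity in [11], in a different way.
- Lemma 3.1 combines a perturbed leader [12] with the potential and minimax method of online calibration (see [13]).
- Sampling within blocks is from [3] and is also used in [6].
- Our lower bounds induct on the last round with a click, in the spirit of the impossibility arguments of [4, 6, 8].

## 2 System Set up and Notation

There are $k\ge2$ agents and $m\le k$ slots. We add $k-m$ dummy *positions*, which mean "not displayed" and are never clicked. An *assignment* is then a $k\times k$ permutation matrix $\sigma$. The convex hull of the assignments is denoted $\mathcal P$. To *play* $x\in\mathcal P$ is to show a random assignment with mean $x$. A search engine that may leave slots blank is modelled by adding $m$ dummy agents who bid zero.

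Agent $i$ has a value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$ at the start. In each round the mechanism chooses an assignment and sees the resulting clicks. At the end, agent $i$ has received $C_i$ clicks and pays $P_i$. We write $\bar C_i$ and $\bar P_i$ for their expectations over the mechanism's coins. The mechanism knows $T$ and the click model, and its rules are measurable.

For a matrix $u$, we write $u_i$ for row $i$ and $|u_i|$ for the sum of that row. The matrix $b\circ u$ has rows $b_iu_i$. Inner products and norms are Euclidean unless marked otherwise.

### 2.1 Important Notions and Definitions

**Definition 2.1 (Realization).** A realization $\rho$ consists of bits $\rho_{ij}(t)$, fixed before the auction. Agent $i$, placed in position $j$ in round $t$, is clicked exactly when $\rho_{ij}(t)=1$. The row $\rho_i(t)$ is her *pattern* in that round.

**Definition 2.2 (Click Model).** A click model is a set $\Omega\subseteq\{0,1\}^k$ containing $\mathbf 0$ and at least one non-constant pattern. A realization is *admissible* if $\rho_i(t)\in\Omega$ for all $i$ and $t$.

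The three types of model are defined in Table 1. The word *balanced* comes from balanced collections in cooperative game theory [7, 17]. A balanced model has $\mathbf 1$ in its span, so the types partition all models.

**Definition 2.3 (Truthful).** A mechanism is truthful if, for every admissible $\rho$ and all $i,v_i,b_{-i}$, the bid $b_i=v_i$ maximizes $v_i\bar C_i-\bar P_i$. We include the usual normalization that $\bar P_i=0$ when $b_i=0$.

By Myerson [15] and Archer and Tardos [2], a mechanism is truthful if and only if, for every admissible $\rho$ and all $i,b_{-i}$, the function $\bar C_i$ is nondecreasing in $b_i$ and

$$\bar P_i(b_i)=b_i\bar C_i(b_i)-\int_0^{b_i}\bar C_i(z)\,dz. \tag{1}$$

**Definition 2.4 (Rebate-Free).** A mechanism is rebate-free if $P_i\ge0$ for all $i$ in every run.

**Definition 2.5 (Regret).** The regret of a mechanism is the supremum, over bids $b$ and admissible $\rho$, of

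$$\max_\sigma\sum_{t=1}^T\langle\sigma,b\circ\rho(t)\rangle-\sum_i b_i\bar C_i .$$

Averaging over $\rho$ shows that this also bounds the usual regret for unknown click-through rates $\mu_{ij}$.

**Definition 2.6 (Tilt).** A tilt is a vector $y\in\mathbb R^k$ with $\langle y,\mathbf 1\rangle=0$ and $\|y\|_\infty\le1/k$. In a *tilt round for agent $i$*, she gets position $j$ with probability $1/k+b_iy_j$. The others fill the remaining positions uniformly at random. No other bid is used.

## 3 Characterization of Learnable Click Models

We begin with three claims that are used throughout.

**Claim 3.1.**

(i) If $\Omega$ is not balanced, there are a tilt $y$ and $c\in(0,1]$ with $\langle y,\omega\rangle\ge c$ for every non-constant $\omega\in\Omega$.

(ii) If $\mathbf 1\notin\operatorname{span}\Omega$, there are a tilt $y$ and $c\in(0,1]$ with $\langle y,\omega\rangle=c|\omega|$ for every $\omega\in\Omega$.

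**Proof.** (i) Project the non-constant patterns onto $\mathbf 1^\perp$. If the convex hull of the projections contained the origin, some convex combination of these patterns would be a positive multiple of $\mathbf 1$, and $\Omega$ would be balanced. So a vector of $\mathbf 1^\perp$ strictly separates the hull from the origin. Scale it down to a tilt.

(ii) Choose $w\perp\Omega$ with $\langle w,\mathbf 1\rangle=1$, and put $y=c(\mathbf 1-kw)$ for small $c>0$. $\square$

**Claim 3.2.** Fix $i$, $b_{-i}$, a round $t$, and a realization in which agent $i$ has pattern $\mathbf 0$ after round $t$. Let $\bar C_i(z;\omega)$ be her expected clicks when she bids $z$ and her pattern in round $t$ is replaced by $\omega\in\Omega$. Then

$$\bar C_i(z;\omega)=\bar C_i(z;\mathbf 0)+\langle q(z),\omega\rangle$$

for a probability vector $q(z)$ that does not depend on $\omega$.

**Proof.** Let $q(z)$ be the distribution of her position in round $t$. Neither this distribution nor her earlier clicks depend on $\omega$, and she gets no later clicks. $\square$

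**Claim 3.3.** Let $\omega\in\Omega$ be non-constant, and let $\rho_i(t)=\omega$ for all $i,t$. Suppose that on this realization each $\bar C_i$ is constant in $b_i\in(0,1]$, for every $b_{-i}$. Then the regret is at least $T/(2k)$.

**Proof.** Every assignment yields exactly $|\omega|$ clicks, where $1\le|\omega|\le k-1$. When all bids are $1$, some agent $i$ therefore has $\bar C_i\ge T/k$. Lower her bid to $1/2$. Her expected clicks are unchanged, so the welfare is at most $|\omega|T-T/(2k)$. An assignment that puts her in an unclicked position has welfare $|\omega|T$. $\square$

This realization is stationary, with click-through rates $\mu_{ij}=\omega_j$.

### 3.1 Balanced Click Models

**Theorem 3.1.** If $\Omega$ is balanced, every truthful mechanism has regret at least $T/(2k)$.

**Proof.** Write $\mathbf 1=\sum_l\alpha_l\omega^l$ with all $\alpha_l>0$ and all $\omega^l\in\Omega$ non-constant. Fix $i$ and $b_{-i}$. Consider admissible realizations in which every pattern of agent $i$ is $\mathbf 0$ or some $\omega^l$, and is $\mathbf 0$ after round $t$. We show by induction on $t$ that $\bar C_i$ is constant in her bid on all of them. For $t=0$ she has no clicks.

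For the inductive step, apply Claim 3.2. The term $\bar C_i(z;\mathbf 0)$ is constant by hypothesis. By truthfulness, each function $\langle q(z),\omega^l\rangle$ is therefore nondecreasing. But

$$\sum_l\alpha_l\langle q(z),\omega^l\rangle=\langle q(z),\mathbf 1\rangle=1,$$

so each of them is constant. This completes the induction, and Claim 3.3 applies with $\omega=\omega^1$. $\square$

### 3.2 When Rebates are Necessary

**Theorem 3.2.** If $\mathbf 1\in\operatorname{span}\Omega$, every truthful rebate-free mechanism has $\bar P_i=0$ for all agents, bids and admissible realizations. Its regret is at least $T/(2k)$.

**Proof.** Fix $i$ and $b$. We show by induction on $t$ that $\bar P_i=0$ whenever her patterns vanish after round $t$. For $t=0$ this follows from (1).

For the inductive step, vary her pattern $\omega$ in round $t$ as in Claim 3.2, and let $\bar P_i(\omega)$ be her expected payment. By hypothesis $\bar P_i(\mathbf 0)=0$. We compute $\bar P_i(\omega)$ in two ways.

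*Step 1: What truthfulness requires.* By (1) and Claim 3.2,

$$\bar P_i(\omega)=\langle w,\omega\rangle,\qquad w=b_iq(b_i)-\int_0^{b_i}q(z)\,dz .$$

Each $q(z)$ is a probability vector, so $\langle w,\mathbf 1\rangle=0$.

*Step 2: What the mechanism can observe.* Let $A_j$ be the event that she has position $j$ in round $t$. On $A_j$, the whole run depends on $\omega$ only through $\omega_j$. Hence so does $\mathbb E[P_i;A_j]$.

When $\omega_j=0$, this quantity has the same value as for $\omega=\mathbf 0$. That value is zero, because $P_i\ge0$ and $\bar P_i(\mathbf 0)=0$. When $\omega_j=1$, call its value $\pi_j\ge0$. Some pattern has $\omega_j=1$, since $\mathbf 1\in\operatorname{span}\Omega$. Thus $\bar P_i(\omega)=\langle\pi,\omega\rangle$.

*Step 3: Comparison.* The vector $\pi-w$ is orthogonal to $\Omega$, and hence to $\mathbf 1$. So $\sum_j\pi_j=0$, which forces $\pi=0$ and completes the induction.

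With zero expected payments, truthfulness gives $\bar C_i(v)\ge\bar C_i(z)$ for all $v>0$ and all $z$. So $\bar C_i$ is constant on $(0,1]$, and Claim 3.3 applies. $\square$

### 3.3 Unbalanced Click Models

We now prove the converse of Theorem 3.1.

**Theorem 3.3.** Suppose $\Omega$ is not balanced, and let $y,c$ be as in Claim 3.1(i). There is a truthful mechanism with regret at most $16k^{7/3}c^{-1/3}T^{2/3}$. In every run $P_i\le b_iC_i$, but $P_i$ may be negative.

**Proof.** Step 1 defines the allocation rule and Step 2 bounds its regret. Step 3 proves monotonicity, and Step 4 supplies the payments.

*Step 1: The allocation rule.* Put

$$\gamma=\Big(\frac{k^4}{cT}\Big)^{1/3},\qquad \eta=\frac{c\gamma}{2k^2}.$$

The claimed bound equals $16k\gamma T$. If $\gamma>1/2$, a fixed assignment with no payments meets it, so assume $\gamma\le1/2$.

For $z\in[0,1]$, let $F_z$ be the distribution function on $[-1,1]$ with density $(2+zv)/4$. A variable $V$ with this distribution has three properties:

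- Its mean is $z/6$.
- Multiplied by an independent fair sign, it is uniform on $[-1,1]$, whatever $z$ is.
- $|F_z^{-1}(U)-F_{z'}^{-1}(U)|\le|z-z'|/2$ for all $U$, since the densities are at least $1/4$ and $|F_z-F_{z'}|\le|z-z'|/8$.

Start from a fixed $x_1\in\mathcal P$. Each round is independently of one of three kinds.

- With probability $\gamma$, it is a tilt round for a uniformly random agent.
- With probability $\gamma$, it is a *sample round*. Choose uniformly an agent $i$, an ordered pair of distinct positions $(j,j')$, and $U\in[0,1]$. Show a fixed assignment that puts $i$ in position $j$, and set
$$g_t=\rho_{ij}(t)\,F_{b_i}^{-1}(U)\,(E_{ij}-E_{ij'}),$$
where $E_{ij}$ is the matrix unit.
- Otherwise, play $x_t$.

Outside sample rounds $g_t=0$. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta g_t$ onto $\mathcal P$.

For fixed $\rho$ and $b$, the matrices $g_t$ are independent. For any pattern $\omega$, the sum of $\omega_j(e_j-e_{j'})$ over ordered pairs is $k\omega-|\omega|\mathbf 1$. The rows of a difference of two points of $\mathcal P$ sum to zero. Therefore, for $x,x'\in\mathcal P$,

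$$\langle x'-x,\mathbb E g_t\rangle=h\,\langle x'-x,b\circ\rho(t)\rangle,\qquad h=\frac{\gamma}{6k(k-1)}. \tag{2}$$

*Step 2: Regret.* Projection does not increase distances. Expanding $\|x_t+\eta g_t-\sigma\|^2$, summing over $t$ and using $\|x_1-\sigma\|^2\le 2k$ gives

$$\sum_t\langle\sigma-x_t,g_t\rangle\le\frac k\eta+\frac\eta2\sum_t\|g_t\|^2 .$$

We have $\mathbb E\|g_t\|^2\le2\gamma$, and tilt and sample rounds lose at most $k$ each. By (2), the regret is at most

$$2k\gamma T+\frac{k/\eta+\eta\gamma T}{h}\le2k\gamma T+\frac{12k^5}{c\gamma^2}+3c\gamma T\le16k\gamma T .$$

*Step 3: Monotonicity.* Fix $i$, $b_{-i}$, $\rho$ and two bids $z<z'=z+\Delta$. Let $N$ be the number of rounds in which her pattern is non-constant. Primes refer to the run with bid $z'$.

Couple the two runs independently in each round, using the same kind of round, the same agent and the same unordered pair $\{j,j'\}$. Unless agent $i$ is sampled, take $g_t'=g_t$. If she is sampled, there are two cases.

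*Case 1: $\rho_{ij}(t)=\rho_{ij'}(t)$.* The order of the pair acts as a fair sign. So the conditional law of $g_t$ does not depend on her bid, and we again take $g_t'=g_t$.

*Case 2: $\rho_{ij}(t)\ne\rho_{ij'}(t)$.* Use the same order and the same $U$. Then $\|g_t'-g_t\|^2\le\Delta^2/2$.

It follows that $\mathbb E\sum_t\|g'_t-g_t\|^2\le\gamma N\Delta^2/(2k)$.

Put $d_t=x_t'-x_t$, so that $d_1=0$. By the same property of projections,

$$\|d_{t+1}\|^2\le\|d_t\|^2+2\eta\langle d_t,g_t'-g_t\rangle+\eta^2\|g_t'-g_t\|^2 .$$

Sum over $t$, use $\|d_{T+1}\|^2\ge0$, and take expectations. The pair $(g_t,g_t')$ is independent of $d_t$, so (2) gives

$$h\Delta\sum_t\mathbb E\langle d_{t,i},\rho_i(t)\rangle\ge-\frac{\eta\gamma N\Delta^2}{4k}.$$

Thus, in the rounds where $x_t$ is played, raising her bid costs her at most $\frac32(k-1)\eta\Delta N\le c\gamma\Delta N/k$ expected clicks. In her own tilt rounds it gains her

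$$\frac{\gamma\Delta}{k}\sum_t\langle y,\rho_i(t)\rangle\ge\frac{c\gamma\Delta N}{k}.$$

The assignments in all other rounds ignore her bid. Hence $\bar C_i(z')\ge\bar C_i(z)$.

*Step 4: Payments.* We estimate the integral in (1) by sampling, as in [1]. Draw $\zeta$ uniformly from $[0,b_i]$. The bits seen in sample rounds do not depend on bids, so the mechanism can recompute the sequence $x_t$ with $\zeta$ in place of $b_i$. Let $q_{ij}(t)$ be the probability that agent $i$ gets position $j$ in round $t$ of that run, given its state $x_t$. Charge

$$P_i=b_iC_i-\frac{b_ik^2}{\gamma}\sum_{(t,j)}\rho_{ij}(t)\,q_{ij}(t),$$

where the sum is over the pairs $(t,j)$ such that round $t$ sampled agent $i$ in position $j$. That event has probability $\gamma/k^2$ and is independent of $q_{ij}(t)$. So the subtracted term is nonnegative and has mean $b_i\mathbb E\,\bar C_i(\zeta)=\int_0^{b_i}\bar C_i(z)\,dz$. This is (1). $\square$

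### 3.4 When Ordinary Prices Suffice

We now prove the converse of Theorem 3.2, while also keeping the price per click at most the bid.

**Theorem 3.4.** Suppose $\mathbf 1\notin\operatorname{span}\Omega$, and let $y,c$ be as in Claim 3.1(ii). There is a truthful mechanism with regret $O\big(k^6c^{-1}T^{2/3}\log^2(kT)\big)$ such that

$$0\le P_i\le b_iC_i\qquad\text{for every agent in every run.}$$

To bound payments in every run, we need to control the loss from a higher bid on *every interval* of time. That loss must be a small fraction of the clicks the agent has actually received, even if these are few. The next lemma provides such a rule when the click matrices are fully observed.

**Lemma 3.1.** Let $n\ge1$, $G\ge k$ and $\Lambda=\ln\big((n+1)^k(k!+kn)\big)$. There is a deterministic rule that, for each $s\le n$, turns matrices $u_1,\dots,u_{s-1}\in\{0,1\}^{k\times k}$ into a continuous map $x_s:[0,1]^k\to\mathcal P$. Writing $N_i(s)=\sum_{l\le s}|u_{l,i}|$, the following hold for every sequence of matrices.

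(a) If $N_i(s-1)<G$, then $x_s(b)$ does not depend on $b_i$.

(b) For all $i$, $b_{-i}$, $z<z'$ and $1\le r\le s\le n$,
$$\sum_{l=r}^s\big\langle x_l(z',b_{-i})_i-x_l(z,b_{-i})_i,\;u_{l,i}\big\rangle\ge-(z'-z)\frac{\Lambda k^2}{G}N_i(s).$$

(c) For all $b$ and $\sigma$,
$$\sum_{s=1}^n\langle\sigma-x_s(b),b\circ u_s\rangle\le(\Lambda+2)k^2\sqrt n+2kG\big(1+\ln(kn)\big).$$

**Proof.** Step 1 defines a potential. Steps 2 and 3 show that it can be kept from increasing, and Step 4 deduces the three properties.

*Step 1: The potential.* Call agent $i$ *active* at step $s$ if $N_i(s-1)\ge G$. Put $\varepsilon_{i,s}=G/N_i(s-1)$ if she is active, and $\varepsilon_{i,s}=1$ otherwise. Put $\lambda_{i,s}=\varepsilon_{i,s}/k^2$. These numbers are known before step $s$ and are nonincreasing in $s$.

We first define $x_s$ on the grid $\Gamma=\{0,1/n,\dots,1\}^k$. It will lie in the compact convex set $\mathcal X_s$ of maps $\Gamma\to\mathcal P$ that ignore the bids of inactive agents. For $b\in\Gamma$ let

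$$\phi_l(b,\sigma)=\langle\sigma-x_l(b),b\circ u_l\rangle-\sum_i\varepsilon_{i,l}|u_{l,i}|,$$

$$a_l(b,i)=n\big\langle x_l(b+e_i/n)_i-x_l(b)_i,\;u_{l,i}\big\rangle\qquad(b_i<1).$$

With empty sums equal to zero, define

$$\Phi_s=\sum_{b,\sigma}\exp\Big(\sum_{l\le s}\Big[\frac{\phi_l(b,\sigma)}{k^2\sqrt n}-\frac1n\Big]\Big)+\sum_{b,i}\sum_{r=1}^n\exp\Big(-\sum_{l=r}^s\lambda_{i,l}\,a_l(b,i)\Big).$$

Counting terms gives $\Phi_0\le e^\Lambda$.

*Step 2: A response to a known distribution.* Fix the past, and suppose that $u=u_s$ is drawn from a known distribution with mean $f$. We construct $x\in\mathcal X_s$ with $\mathbb E\Phi_s\le\Phi_{s-1}$. We drop the index $s$ from the other quantities.

Let $\tilde b_i=b_i$ for active agents and $\tilde b_i=0$ for the others. Let the $Z_{ij}$ be independent and uniform on $[0,1]$. Define $x(b)$ as the expectation of the maximum weight assignment for the weights

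$$f_{ij}\,(\tilde b_i+\varepsilon_iZ_{ij}),$$

with ties broken in a fixed order. Then $x\in\mathcal X_s$.

Each weight is within $\varepsilon_if_{ij}$ of $b_if_{ij}$. Hence $\langle\sigma-x(b),b\circ f\rangle\le\sum_i\varepsilon_i|f_i|$, that is, $\mathbb E\phi(b,\sigma)\le0$. Also, $\phi$ lies in an interval of length $k^2+2k\le2k^2$. Hoeffding's lemma gives $\mathbb E\exp\big(\phi/(k^2\sqrt n)\big)\le e^{1/n}$. So no term of the first sum grows in expectation.

For the second sum, $a(b,i)=0$ if $i$ is inactive. Suppose $i$ is active, and let her bid $\beta$ rise from $b_i$ to $b_i+1/n$. The best weight among assignments that give her position $j$ is a line

$$M_j+f_{ij}(\beta+\varepsilon_iZ_{ij}),$$

where $M_j$ depends on neither $\beta$ nor her row of $Z$. Almost surely, no two lines of positive slope coincide, and lines of different slopes do not meet at an endpoint of the interval. Her position follows the upper envelope, and ties between flat lines are resolved in the same way throughout. So it changes only by switches from some $j'$ to some $j$ with $f_{ij}>f_{ij'}$.

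Let $w_{jj'}/n$ be the probability of such a switch. Given all variables except $Z_{ij}$, the crossing point of the two lines is uniform on an interval of length $\varepsilon_if_{ij}/(f_{ij}-f_{ij'})$. Therefore

$$a:=a(b,i)=\sum w_{jj'}(u_{ij}-u_{ij'}),\qquad 0\le w_{jj'}\le\frac{f_{ij}-f_{ij'}}{\varepsilon_if_{ij}}.$$

The sum is over the fewer than $k^2/2$ pairs with $f_{ij}>f_{ij'}$. In particular, $|\lambda_ia|\le1/2$ and $\mathbb Ea=\sum w_{jj'}(f_{ij}-f_{ij'})$.

Since $\mathbb E(u_{ij}-u_{ij'})^2\le2f_{ij}$, the Cauchy–Schwarz inequality gives

$$\mathbb Ea^2\le\mathbb Ea\cdot\sum w_{jj'}\frac{\mathbb E(u_{ij}-u_{ij'})^2}{f_{ij}-f_{ij'}}\le\frac{k^2}{\varepsilon_i}\mathbb Ea=\frac{\mathbb Ea}{\lambda_i}.$$

Hence $\mathbb Ee^{-\lambda_ia}\le1-\lambda_i\mathbb Ea+\lambda_i^2\mathbb Ea^2\le1$. So no term of the second sum grows in expectation either.

*Step 3: Removing the distribution.* The quantity $\mathbb E\Phi_s$ is continuous and convex in $x\in\mathcal X_s$, and linear in the distribution of $u_s$ on a finite set. By Step 2 and the minimax theorem [14], a single $x_s\in\mathcal X_s$ has $\Phi_s\le\Phi_{s-1}$ for every $u_s$. The rule chooses such an $x_s$. Then every exponent in every $\Phi_s$ is at most $\Lambda$.

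*Step 4: The three properties.* Extend $x_s$ to $[0,1]^k$ by multilinear interpolation. Property (a) holds by the definition of $\mathcal X_s$.

For (b), fix a grid point, an agent $i$ and a step $s$, and omit the first two from the notation. Each sum $S_r=\sum_{l=r}^s\lambda_la_l$ is at least $-\Lambda$. Since $1/\lambda_l$ is nondecreasing, summation by parts gives

$$\sum_{l=r}^sa_l=\frac{S_r}{\lambda_r}+\sum_{l=r+1}^s\Big(\frac1{\lambda_l}-\frac1{\lambda_{l-1}}\Big)S_l\ge-\frac\Lambda{\lambda_s}.$$

If $i$ is active at step $s$, the right side is at least $-\Lambda k^2N_i(s)/G$. If she is not, every $a_l$ in the sum is zero. The slope in $z$ of $\sum_{l=r}^s\langle x_l(z,b_{-i})_i,u_{l,i}\rangle$ is an average of such sums. Integrating it gives (b).

For (c), at each grid point $\sum_l\phi_l\le(\Lambda+1)k^2\sqrt n$. The inactive steps of agent $i$ contribute at most $G+k\le2G$ to $\sum_l\varepsilon_{i,l}|u_{l,i}|$. In an active step $N_i(l)\le2N_i(l-1)$, so

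$$\varepsilon_{i,l}|u_{l,i}|\le2G\frac{|u_{l,i}|}{N_i(l)}\le2G\ln\frac{N_i(l)}{N_i(l-1)}.$$

These terms sum to at most $2G\ln(kn)$. Finally, interpolation moves each bid by at most $1/n$, which adds at most $k$ to the total. This proves (c). $\square$

**Proof of Theorem 3.4.** Steps 1 and 2 give a monotone allocation rule with the stated regret. Step 3 defines the payments and Step 4 bounds them.

*Step 1: The allocation rule and its regret.* Put

$$B=\lceil T^{1/3}\rceil+2k,\qquad D=B-2k,\qquad n=\lfloor T/B\rfloor,\qquad G=\frac{2\Lambda k^2B}{c}.$$

Form $n$ blocks of $B$ consecutive rounds. The remaining rounds show a fixed assignment free of charge. This already proves the theorem if $n=0$, so assume $n\ge1$. Then $\Lambda\ge1$ and $G\ge8B$.

In block $s$, assign the following roles to the rounds uniformly at random.

- There are $k$ *survey rounds*, which show the $k$ cyclic shifts. Together they reveal one bit for every agent and position. These bits form the matrix $u_s$.
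- There is one tilt round for each agent.
- There are $D$ *regular rounds*, which play the point $x_s(b)$ of Lemma 3.1.

The matrices $u_s$ do not depend on the bids. Given the earlier blocks, the mean of $u_s$ is the average of $\rho(t)$ over block $s$. The regret against $\sigma$ is therefore at most

$$2k^2n+kB+D\,\mathbb E\sum_s\langle\sigma-x_s(b),b\circ u_s\rangle .$$

We have $n\le T^{2/3}$, $B\le3kT^{1/3}$ and $\Lambda=O(k\log(kT))$. So Lemma 3.1(c) gives the stated bound.

*Step 2: Monotonicity.* Fix $i$ and $b_{-i}$, and write $N(s)=N_i(s)$. Define

$$X_s(z)=\langle x_s(z,b_{-i})_i,u_{s,i}\rangle\in[0,1],\qquad H_s(z)=DX_s(z)+cz|u_{s,i}| .$$

The first term of $H_s$ accounts for her regular rounds. By Claim 3.1(ii), the second accounts for the effect of her bid in her tilt round. Thus $\bar C_i(z)-\mathbb E\sum_sH_s(z)$ does not depend on $z$.

Since $D\Lambda k^2/G\le c/2$, Lemma 3.1(b) gives, in every run, for $z<z'$ and $0\le r\le s\le n$,

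$$\sum_{l=r+1}^s\big(H_l(z')-H_l(z)\big)\ge c(z'-z)\Big(\frac{N(s)}2-N(r)\Big)\ge-\frac{c(z'-z)}2N(r). \tag{3}$$

Taking $r=0$ and $s=n$ shows that $\bar C_i$ is nondecreasing.

*Step 3: Payments.* Write $\beta=b_i$. Let $Y_s$ be her clicks in the regular rounds of block $s$, and let $K_s$ be all her clicks in the first $s$ blocks. Survey clicks are real clicks, so

$$K_s\ge N(s),\qquad K_s-K_{s-1}\ge Y_s+|u_{s,i}| .$$

For block $s$ the mechanism can compute two charges:

$$p_s=\int_0^\beta\big(H_s(\beta)-H_s(z)\big)\,dz,\qquad p_s^*=p_s+\beta\big(Y_s-DX_s(\beta)\big).$$

Given the earlier blocks, they have the same mean.

The mechanism keeps a running bill $Q_s$, with $Q_0=0$. Call block $s$ *high* if $Q_{s-1}>\beta K_{s-1}/2$. Add $p_s^*$ to the bill in a high block, and $p_s$ in any other block. The payment is $P_i=Q_n$.

The choice between the two charges depends only on earlier blocks. Hence $\bar P_i=\mathbb E\sum_sp_s$, which is (1) by Step 2. The mechanism is therefore truthful.

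*Step 4: $0\le Q_s\le\beta K_s$ in every run.* We have

$$p_s^*=\beta Y_s-D\int_0^\beta X_s(z)\,dz+\tfrac12c\beta^2|u_{s,i}|.$$

Since $X_s\in[0,1]$ and $c,\beta\le1$, the two charges satisfy

$$p_s\le\beta D+\tfrac12\beta|u_{s,i}|,\qquad-\beta D\le p_s^*\le\beta(K_s-K_{s-1}). \tag{4}$$

Integrating (3) over $z\in[0,\beta]$ with $z'=\beta$ gives

$$\sum_{l=r+1}^sp_l\ge-\tfrac14\beta N(r). \tag{5}$$

Call block $s$ *early* if $N(s-1)<G$. The early blocks form an initial segment, and in them $p_s=c\beta^2|u_{s,i}|/2$ by Lemma 3.1(a). By induction, $Q_s=c\beta^2N(s)/2\le\beta K_s/2$ throughout this segment. In particular, no early block is high.

For the upper bound, continue the induction. A high block preserves $Q_s\le\beta K_s$ by (4). If a block is neither early nor high, then $K_{s-1}\ge G\ge2D$, so

$$Q_s\le\tfrac12\beta K_{s-1}+\beta D+\tfrac12\beta|u_{s,i}|\le\beta K_s .$$

For the lower bound, if no block up to $s$ is high, then $Q_s\ge0$ by (5) with $r=0$. Otherwise let $r\le s$ be the last high block. By (4), $Q_r\ge\beta N(r-1)/2-\beta D$. By (5) and $N(r)\le N(r-1)+k$,

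$$Q_s\ge Q_r-\tfrac14\beta N(r)\ge\tfrac14\beta\big(N(r-1)-4D-k\big).$$

Block $r$ is not early, so $N(r-1)\ge G\ge8B$ and the right side is nonnegative. Since $K_n\le C_i$, the theorem follows. $\square$

### 3.5 Implications for the Standard Settings

**More agents than slots.** If $m<k$, every pattern vanishes in the dummy position $k$. The model is of Type I whatever happens in the real slots. We may take $y=c(\mathbf 1-ke_k)$ with $c=1/k^2$, so both regret bounds are polynomial in $k$. The same holds if slots may be left blank.

**Higher slot click precedence with $m=k$.** The patterns are the vectors $(1,\dots,1,0,\dots,0)$, including $\mathbf 1$. Every non-constant pattern vanishes in the last slot, so the model is of Type II.

Much less than full precedence is needed. Suppose only that a click in any slot implies a click in slot 1. Then $e_1-\mathbf 1/k$ is orthogonal to $\mathbf 1$ and has positive inner product with every non-constant pattern. So this model is not balanced either.

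**Unconstrained clicks with $m=k$.** The unit vectors sum to $\mathbf 1$, so the model is of Type III. Allowing blank slots thus takes this setting from linear regret to $\tilde O(T^{2/3})$ regret with ordinary prices.

Finally, offsetting losses in one round by gains in another is unavoidable. The following proposition extends the regret argument of [8] to randomized rules.

**Proposition 3.1.** Let $m\ge2$, with unconstrained clicks in the real slots. Suppose that, on every realization, each agent's expected clicks in each single round are nondecreasing in her bid. Then the regret is at least $T/8$.

**Proof.** The assignment in round $t$ does not depend on $\rho(t)$. Taking $\rho_i(t)=e_2$ shows that the probability that $i$ gets slot 2 in round $t$ is nondecreasing in $b_i$, on every realization.

Let agents 1 and 2 always be clicked in slot 1, and independently with probability $1/2$ in slot 2. Let all other bits be zero. When both bid $1$, one of them, say agent 1, holds slot 2 for at most $T/2$ rounds in expectation. This remains true when she bids $1/2$. The best assignment then has expected welfare $5/4$ per round, while any assignment that denies her slot 2 has at most $1$. The regret averaged over realizations is therefore at least $T/8$. $\square$

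## 4 Conclusion

For randomized mechanisms that are truthful on every admissible realization, two linear conditions on the click model decide what can be learned. Sublinear regret is possible exactly when the model is not balanced. It is possible without rebates exactly when $\mathbf 1$ is outside the span of the model, and then prices can also be kept at or below the bids. Both boundaries are the same for stationary and for adversarial clicks.

Two questions remain open. The first is the optimal rate in the learnable cases, where we know no lower bound beyond the usual one of order $\sqrt T$. The second is computational. The rule of Theorem 3.3 needs only a projection onto $\mathcal P$ for each update, whereas the rule of Theorem 3.4 solves a convex program whose size is exponential in $k$.
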